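# Utility Loss of Underlay Edge Networks Without Feedback from the Core: Sharp Asymptotics for Small Outage

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much utility underlay edge networks lose when the core access point does not broadcast its interference backlog. We consider $K$ independent, statistically identical edge networks that cannot hear one another. Fading is iid over time, and the utility optimum is assumed to be a smooth operating point at which the average interference constraint binds. Aggregate interference over a sliding window of $L$ slots may exceed its budget with probability $\delta$. Put $r=\ln(1/\delta)/K$, and let $L\to\infty$ with $\ln(1/\delta)/\ln L\to\infty$, $rL\to\infty$ and $r\to r_0<\infty$. First, every causal policy without feedback is shown to lose at least $(\Psi(r_0)-o(1))\Gamma(r/L^2)^{1/3}$ per network. Here $\Gamma$ is an explicit constant of the model, $\Psi$ is determined by the ground-state energy of the quantum Toda chain, and $\Psi(0)=3\pi^{-2/3}$. Second, a controller attaining this bound is constructed. Finally, local virtual queues are shown to come within 7.3% of the minimum loss when $r_0=0$. For $K\le\sqrt L$, a broadcast virtual queue reduces the minimum loss by a factor that grows faster than $K^{1/3}$.

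**Index Terms:** Underlay edge networks, decentralized control, interference outage, scheduling, lower bounds.

## I. Introduction

### A. Background and Motivation

Underlay operation lets edge devices reuse the spectrum of a core network as long as they limit the interference at its access point (AP). Sarikaya, Inaltekin, Alpcan and Evans [1] characterized the stability region of such an edge network under average and instantaneous interference limits. They gave a cross-layer algorithm whose utility approaches the optimum $U^*$, and then distributed its scheduler by means of contention mini-slots.

One centralized element remains in that design. The core AP keeps a virtual queue of excess interference and broadcasts its length, which serves as a price. A legacy AP may offer no such service. This matters most when several spatially separated edge networks transmit at once, since the AP is then the only node that sees their total interference.

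Under a long-run average limit, the networks can simply divide the budget in advance. However, the stated purpose of that limit in [1] is to protect core messages that are coded over many slots. A codeword has a finite length $L$, and edge devices need not know where it begins. Every window of $L$ slots must therefore be protected. We ask how close to $U^*$ any algorithm can come under this requirement when the broadcast is removed.

### B. Contributions

Our results hold for independent, identical networks with iid fading, under the smoothness assumption and in the small-outage regime of Section III-C.

The first contribution is a lower bound over all causal policies without feedback. The loss per network is at least an identified constant times
$$\left(\frac{\ln(1/\delta)}{KL^2}\right)^{1/3}.$$
The policies may differ between networks, vary in time, use unlimited memory, and share a clock and a random seed.

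The second contribution is a matching controller, which shows that the constant is exact. The constant comes from a chain of particles with exponential nearest-neighbor interaction. It has a closed form when $\ln(1/\delta)=o(K)$.

The third contribution concerns virtual-queue controllers modeled on that of [1]. When $\ln(1/\delta)=o(K)$, running one in each network is optimal up to a factor $(\pi^2/8)^{1/3}<1.073$. When $K\le\sqrt L$, a single broadcast queue beats every policy without feedback by a factor of order at least $(K\ln(1/\delta)/\ln L)^{1/3}$. Where both conditions hold, better local control can gain very little, while the broadcast gains an unbounded factor.

## II. Related Work

Spectrum sharing under average and peak interference limits is studied in [2], and distributed access under interference limits in [3]. Those constraints involve either one slot or an infinite horizon, so the loss studied here does not arise.

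For a single controller, Berry and Gallager [4] found the inverse-square cost of keeping a buffer small. Related cube-root laws were obtained by Kim and Randhawa [5] for pricing in queues, and by Balseiro, Ma and Zhang [6] for reusable resources. The latter work is the closest to ours, because a resource with a fixed usage duration imposes a sliding-window limit. For smooth rewards and $c$ units, it gives a loss of order $c^{1/3}$, up to logarithms, among stock-dependent policies. This corresponds to our exponent $L^{-2/3}$. Sliding-window limits also appear in the control of electromagnetic exposure [7], [8] and in linear bandits [9]. We know of no earlier lower bound for many uncoordinated controllers that share such a limit.

The theory of effective bandwidths [10] gives the margin needed by many independent sources with *given* statistics. Applied to networks that use a constant price, it yields a loss of order $\sqrt{r/L}$, which exceeds ours by the diverging factor $(rL)^{1/6}$. In our problem each source chooses its own statistics and pays for the choice in utility.

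Several of our tools are classical. The dual form of the Chernoff margin is that of the entropic value-at-risk [11]. Cutting a path into window-length pieces and stacking them is due to Shepp [12]. Lemma 4 is a discrete approximate version of the logarithmic transformation of stochastic control [13], [14]. We also use Prékopa's theorem [15]. Sutherland [16] studied the ground state of the quantum Toda chain, and O'Connell [17] related that chain to interacting Brownian motions. Our proofs do not use its integrability.

## III. System Model, Local Policies and Utility Loss

### A. System Model

There are $K$ edge networks, each with $N$ links as in [1]. In a given slot, link $i$ of a network offers a rate $R_i\ge0$ with finite second moment and would cause interference $G_i=Pg_i$ at the core AP. The state $(R_i,G_i)_{i\le N}$ is iid over slots and over networks. As in [1], interference received by edge links is exogenous and is included in the rates.

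In each slot, a network idles or activates one link with $G_i\le\nu$. Let $c_k(t)\in[0,\nu]$ be the interference caused by network $k$, and put
$$S_k(t)=\sum_{s=t+1}^{t+L}c_k(s).$$

A network with mean service rates $\mathbf x$ has utility $U(\mathbf x)=\sum_iU_i(x_i)$, where each $U_i$ is increasing and concave. Let $U^*=U(\mathbf x^*)$ be the maximum of $U$ over the stability region of [1] with average interference limit $\gamma>0$.

### B. Local Policies and Interference Outage

**Definition 1.** A policy is *local* if the decision of each network depends only on its own past and present states, the time, private randomness, and a common seed independent of the channels. All parameters and distributions may be known.

Any contention scheme that runs inside each network without the broadcast is a local policy, once its overhead is neglected.

**Definition 2.** Window $t$ is in *outage* if $\sum_kS_k(t)>K\gamma L$. A policy is *$\delta$-safe* if every window has outage probability at most $\delta$. It is *$\delta$-safe on average* if the upper limit of the time average of these probabilities is at most $\delta$.

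Let $\bar{\mathbf x}_k$ be the expected service rates of network $k$, averaged over a finite horizon. The *loss* of a policy is
$$\mathcal L=\limsup\Big[U^*-\frac1K\sum_kU(\bar{\mathbf x}_k)\Big]$$
as the horizon grows. Delays in the data queues are not constrained.

### C. Operating Point and Asymptotic Regime

Put $\mathbf q=\nabla U(\mathbf x^*)$. The *price rule* with price $\zeta$ activates the admissible link with the largest weight $q_iR_i-\zeta G_i$ if that weight is positive, and idles otherwise. This is the scheduler of [1] with its queue lengths frozen. Denote its interference by $c_\zeta$, its mean interference by $m(\zeta)$, and its mean rates by $\mathbf x(\zeta)$.

**Assumption 1.** The gradient of $U$ is Lipschitz near $\mathbf x^*$. There is a price $z>0$ with $\mathbf x(z)=\mathbf x^*$ and $m(z)=\gamma$. The functions $\mathbf x(\cdot)$ and $m(\cdot)$ are continuously differentiable near $z$, and
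$$m'(z)=-1/\kappa<0,\qquad \sigma^2=\operatorname{Var}(c_z)>0.$$

Thus $z$ is the Lagrange multiplier of a binding average constraint, and small price changes have smooth effects. As an example, take one link with a Shannon rate over independent Rayleigh channels and $U(x)=\ln(1+x)$. The assumption then holds for $0<\gamma<\mathsf E[G;G\le\nu]$, with $1/\kappa=\mathsf E[G^2f(zG);G\le\nu]$, where $f$ is the density of $qR$.

The channels and utilities enter the leading term of the loss only through
$$\Gamma=(\kappa\sigma^4z^2)^{1/3}.$$
We keep them fixed and let $K$ and $\delta$ depend on $L$. With $r=\ln(1/\delta)/K$, our regime is
$$L\to\infty,\qquad \frac{\ln(1/\delta)}{\ln L}\to\infty,\qquad rL\to\infty,\qquad r\to r_0\in[0,\infty).\tag{1}$$

## IV. Lower Bound for Edge Networks Without Feedback

We first define the constant in the bound. For $\tau>0$ and $r>0$, let
$$\Phi_r(y,\tau)=\frac{\tau}{r}\Big(e^{\sqrt r\,y/\tau}-1-\frac{\sqrt r\,y}{\tau}\Big),\qquad \Phi_0(y,\tau)=\frac{y^2}{2\tau}.$$
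Let $E_n=E_n(r,\tau)$ be the infimum of
$$\int_{\mathbb R^n}\Big[\tfrac12|\nabla\psi|^2+\sum_{j<n}\Phi_r(x_{j+1}-x_j,\tau)\,\psi^2\Big]dx\tag{2}$$
over smooth, compactly supported $\psi$ with $\int\psi^2=1$. This is the ground-state energy of a quantum Toda chain under pressure when $r>0$, and of a harmonic chain when $r=0$.

Deleting one term of the sum shows that $E_{n+n'}\ge E_n+E_{n'}$. Product test functions give $E_n=O(n)$. We may therefore define
$$\mathcal E_r(\tau)=\lim_{n\to\infty}\frac{E_n}{n},\qquad \Psi(r)=\inf_{\tau>0}\big[\tau+\mathcal E_r(\tau)\big].$$

**Lemma 1.** *The function $\Psi$ is positive, and $\Psi(0)=3\pi^{-2/3}$. For $r>0$, the product $r^{1/3}\Psi(r)$ is nondecreasing and at most $\frac32\pi^{2/3}$.*

*Proof:* The function $\mathcal E_r$ is nonincreasing and at least $E_2/2>0$, so $\Psi>0$. The normal modes of the harmonic chain give $E_n=\tau^{-1/2}\sum_{i<n}\sin(\pi i/2n)$. Hence $\mathcal E_0(\tau)=2/(\pi\sqrt\tau)$, and minimizing over $\tau$ gives $\Psi(0)$.

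For $r>0$, rescale $x$ by $\sqrt r/\tau$ and put $g=\tau^3/r^2$. Then
$$r^{1/3}\Psi(r)=\inf_{g>0}g^{-2/3}\big[\mathcal E^{\rm T}(g)+gr\big],$$
where $\mathcal E^{\rm T}(g)$ is the energy per particle for the potential $g(e^y-1-y)$. Monotonicity follows. This potential is at most $g|y|$ for $y\le0$. Confining the particles to adjacent intervals of length $d$, in decreasing order, gives $\mathcal E^{\rm T}(g)\le\pi^2/(2d^2)+gd$. Optimize over $d$ and let $g\to0$. ∎

**Theorem 1.** *Under Assumption 1 and (1), every local policy that is $\delta$-safe on average satisfies*
$$\mathcal L\ge\big(\Psi(r_0)-o(1)\big)\,\Gamma\Big(\frac r{L^2}\Big)^{1/3}.$$
*The $o(1)$ term does not depend on the policy.*

*Proof:* See Appendix B. ∎

The order of the bound has a simple informal explanation. Holding the fluctuations of $S_k$ at size $\lambda$ costs about $\lambda^{-2}$ per slot in distorted prices. The outage limit then forces each network to leave a margin of about $\sqrt r\lambda$ per window, which costs $\sqrt r\lambda/L$ per slot. The two costs balance at $(r/L^2)^{1/3}$.

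The chain appears because slots that are $L$ apart enter and leave a window together. Successive frames of $L$ slots therefore act as neighboring particles.

The proof must also exclude gains from non-Gaussian fluctuations and from tightening control at agreed times. A change of measure handles the first possibility. A convexity argument shows that the second does not help.

## V. Optimal Control Without Feedback

The bound is attained by a policy that keeps the index form of the scheduler in [1]. Each network computes its own price from its own interference history.

Time is cut into frames of $L$ slots, and frames into short blocks. Within a block, the price steers the cumulative interference to follow, loosely, its path in the same block of the previous frame. The terms entering and leaving a window then partly cancel. Independent random starting phases make all windows equally safe. Appendix C specifies the controller in full.

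**Theorem 2.** *Under Assumption 1 and (1), there are $\delta$-safe local policies, using no common seed, with*
$$\mathcal L\le\big(\Psi(r_0)+o(1)\big)\,\Gamma\Big(\frac r{L^2}\Big)^{1/3}.$$

*Proof:* See Appendix C. ∎

Theorems 1 and 2 identify the minimum loss under both notions of safety. In particular, when $r_0=0$, the minimum total loss of the $K$ networks is
$$(3+o(1))\,\Gamma\Big(\frac{K}{\pi L}\Big)^{2/3}\Big(\ln\frac1\delta\Big)^{1/3}.$$

## VI. Virtual-Queue Control With and Without Broadcast

We now consider a much simpler controller. As in [1], its price increases with a virtual queue of excess interference. It differs from the algorithm of [1] in that the rate weights are fixed at $\mathbf q$ and the queue is centered and kept bounded.

**Control Algorithm.** The parameters are a gain $a$, a threshold $H$ and a target $\gamma_L<\gamma$. Start with $X(0)=0$. In slot $t$:

1. If $|X(t-1)|\le H$, use the price $\zeta$ with $m(\zeta)=\gamma_L-aX(t-1)$, and set $X(t)=X(t-1)+c(t)-\gamma_L$.
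2. Otherwise idle, and set $X(t)=(1-a)X(t-1)$.

In the *local version*, each network keeps its own queue, with $c=c_k$. In the *broadcast version*, the AP keeps one queue, with $c=K^{-1}\sum_kc_k$, and announces its value in every slot.

**Theorem 3.** *Let Assumption 1 hold. For suitable parameters:*

*(a) In the regime (1), the local version is $\delta$-safe and has $\mathcal L\le(\frac32+o(1))\Gamma(r/L^2)^{1/3}$.*

*(b) If $L\to\infty$ and $K\le\sqrt L$, the broadcast version has no outage and has $\mathcal L=O\big((\ln L)^{1/3}(KL)^{-2/3}\big)$.*

*Proof:* See Appendix D. ∎

Table I compares the three theorems. The ratio of the first two constants is $(\pi^2/8)^{1/3}$.

**Table I.** Loss per network in the regime (1), with $r_0=0$ and $K\le\sqrt L$.

| Control | Outage | Asymptotic loss |
|---|---|---|
| Best local policy | $\delta$ | $1.398\ldots\times\Gamma\,(\ln(1/\delta)/(KL^2))^{1/3}$ |
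| Local virtual queues | $\delta$ | at most $1.5\,\Gamma\,(\ln(1/\delta)/(KL^2))^{1/3}$ |
| Broadcast virtual queue | $0$ | $O\big((\ln L/(K^2L^2))^{1/3}\big)$ |

## VII. Conclusion

We determined the leading term of the utility loss of identical underlay edge networks that protect finite windows without feedback, under Assumption 1 and in the regime (1). When $r_0=0$, local virtual queues are nearly optimal. When $K\le\sqrt L$, no local policy comes within a constant factor of a broadcast queue. Our analysis does not cover unequal networks, time-correlated fading, or outage probabilities that decay only polynomially in $L$.

## Appendix A: Auxiliary Results

We measure interference in units of $\sigma$ and utility in units of $\kappa\sigma^2$. Then $\sigma=\kappa=1$ and $\Gamma=z^{2/3}$. Put
$$\lambda=\Big(\frac{L}{z\sqrt r}\Big)^{1/3},\qquad \eta=\lambda^{-3/4}.$$
Under (1),
$$\Gamma(r/L^2)^{1/3}=\lambda^{-2},\qquad \frac{L}{\sqrt r\lambda}=z\lambda^2,\qquad L^{1/3}=O(\lambda),\qquad \lambda^2=o(L).$$

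A quantity is *negligible* if it is smaller than every power of $1/L$. The symbol $\langle\cdot\rangle$ denotes an expectation averaged over the horizon. The horizon tends to infinity before $L$ does, and we omit terms that vanish in this first limit.

### A. One Slot

Consider a possibly randomized rule for one slot, with interference $c$ and mean rates $\mathbf x$. Its *offset* and *deficit* are
$$u=\mathsf Ec-\gamma,\qquad \Delta=\mathbf q\cdot(\mathbf x^*-\mathbf x)+zu.$$
The deficit is the expected shortfall from the maximum weight at price $z$, so it is nonnegative.

**Lemma 2.** *Uniformly over rules, as $\theta\to0$,*
$$\theta u\le\Delta+(1+o(1))\theta^2/2,\qquad |\theta|\,\mathsf E|c-c_z|\le\Delta+O(\theta^2).\tag{3}$$
*Every sufficiently small $u$ is the offset of a price rule. This rule has $\Delta=(1+o(1))u^2/2$ and $\mathsf E|c-c_z|=|u|$. Its rates are $\mathbf x^*+u\mathbf v+o(|u|)$ for a fixed vector $\mathbf v$.*

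*Proof:* Let $D(\zeta)$ be the expected maximum weight at price $\zeta$, where idling has weight zero. This function is convex, with subgradient $-m(\zeta)$. Hence
$$J(\theta):=D(z-\theta)-D(z)-\theta\gamma=(1+o(1))\theta^2/2.$$
The expected weight of the given rule at price $z-\theta$ is $D(z)-\Delta+\theta(\gamma+u)$. It is at most $D(z-\theta)$, so $\theta u\le\Delta+J(\theta)$.

Now form two rules. One follows the given rule when $c>c_z$, and the other when $c<c_z$. Both use the price-$z$ decision otherwise. Their deficits sum to at most $\Delta$. Applying the first inequality to them with $|\theta|$ and $-|\theta|$ gives the second.

The price $z-\theta$ has offset $u=(1+o(1))\theta$ and deficit $\theta u-J(\theta)$. In every state, $c_\zeta$ is nonincreasing in $\zeta$, which gives $\mathsf E|c-c_z|=|u|$. The claim about rates follows from Assumption 1. ∎

Given the past, a policy applies a one-slot rule with some offset $u(t)$ and deficit $\Delta(t)$. By concavity, each network satisfies
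$$U^*-U(\bar{\mathbf x})\ge\langle\Delta\rangle-z\langle u\rangle.\tag{4}$$

**Lemma 3.** *Let $\varepsilon\to0$. Suppose a network selects price rules whose offsets are determined by the past and satisfy $\sup|u|=o(1)$, $\langle u^2\rangle=O(\varepsilon)$ and $\langle u\rangle=O(\varepsilon)$. Suppose it carries out each decision except on an event of probability $o(\varepsilon^2)$, when it idles. Then its loss is at most $\frac12\langle u^2\rangle-z\langle u\rangle+o(\varepsilon)$.*

*Proof:* By the Cauchy–Schwarz inequality, idling changes the rates by $o(\varepsilon)$. Lemma 2 then gives $|\bar{\mathbf x}-\mathbf x^*|=o(\sqrt\varepsilon)$, so linearizing $U$ costs $o(\varepsilon)$. The linear term is $\frac12\langle u^2\rangle-z\langle u\rangle+o(\varepsilon)$, again by Lemma 2. ∎

### B. Many Slots

Let $p=O(\lambda^2)$, so that $p\eta^3\to0$. Call $F:\mathbb R^p\to[0,\infty)$ *flat* if $\partial_l^iF=O(\eta^i)$ for $i=1,2,3$, uniformly in $l$ and in the argument. With independent standard normal variables $\mathcal N_l$, define
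$$h_l(y_1,\dots,y_l)=\mathsf E\,e^{-F(y_1,\dots,y_l,\mathcal N_{l+1},\dots,\mathcal N_p)},\qquad \mathcal G(F)=-\ln h_0,$$
$$\beta_l=\partial_l\ln h_l(y_1,\dots,y_{l-1},0).\tag{5}$$
When $p=nb$ with $n$ fixed, we arrange $y$ in $n$ consecutive rows and write
$$\xi_j(s)=\lambda^{-1}\sum_{i\le s}y_{(j-1)b+i},\qquad \|\xi\|=\max_{j\le n,\,s\le b}|\xi_j(s)|.$$

**Lemma 4.**

*(a) Fix slots $t_1<\dots<t_p$ of one network and put $y_l=c(t_l)-\gamma$. For flat $F$, uniformly over policies,*
$$\mathcal G(F)\le\mathsf EF(y)+(1+o(1))\sum_l\mathsf E\Delta(t_l)+o(1).$$

*(b) The same bound holds uniformly over nonnegative $F$ that are Lipschitz functions of $\xi$, for $\|\cdot\|$, with a fixed constant.*

*(c) Let $F$ and $F'$ be flat, and let $\beta_l$ be defined from $F$. Let $y_l$ be uniformly bounded adapted variables with conditional mean $\beta_l$ and conditional second moment $1+O(\eta)$. Put $\mathcal C=\frac12\sum_l\mathsf E\beta_l^2$. Then*
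$$\mathcal C+\mathsf EF=\mathcal G(F)+o(1),\qquad \mathcal C+\mathsf EF'\ge\mathcal G(F')-o(1),\qquad \mathsf Ee^F=(1+o(1))e^{\mathcal G(F)}.$$

*Proof:* Flatness gives $|\partial_l^ih_l|\le C\eta^ih_l$ for $i\le3$. Hence $\beta_l=O(\eta)$ and
$$\frac{h_l(\cdot,y)}{h_l(\cdot,0)}=1+\beta_ly+\tfrac12\chi_ly^2+O\big(\eta^3|y|^3e^{C\eta|y|}\big),$$
with $\chi_l=O(\eta^2)$. Averaging over a normal $y$ gives $h_{l-1}/h_l(\cdot,0)=1+\chi_l/2+O(\eta^3)$. For bounded $y_l$, it follows that
$$\ln(h_l/h_{l-1})=\beta_ly_l-\tfrac12\beta_l^2+\alpha_l(y_l^2-1)+O(\eta^3),\tag{6}$$
$$h_{l-1}/h_l=1-\beta_ly_l+\beta_l^2+\alpha_l'(y_l^2-1)+O(\eta^3).\tag{7}$$
Here $\alpha_l$ and $\alpha_l'$ are $O(\eta^2)$ and depend only on $y_1,\dots,y_{l-1}$. The left sides of (6) sum to $\mathcal G(F)-F(y)$.

*(a)* Fix $\epsilon>0$ and condition on the past before $t_l$. For large $L$, the first inequality of (3) with $\theta=\beta_l/(1+\epsilon)$ gives $\beta_lu-\beta_l^2/2\le(1+\epsilon)\Delta$. Also $|\mathsf Ey_l^2-1|\le2\nu\mathsf E|c-c_z|$. The second inequality of (3) with $\theta=\eta$ thus bounds the mean of the $\alpha_l$ term by $O(\eta\Delta+\eta^3)$. Sum (6) over $l$ and let $\epsilon\to0$.

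*(b)* Split each row into $M$ nearly equal intervals, and let $\hat\xi$ be $\xi$ frozen at the start of each interval. Then $F(\hat\xi)$ is a Lipschitz function of at most $nM$ variables. Convolve it with a smooth probability density of width $1/M$. For fixed $M$, the result $\hat F$ is flat, and
$$|F-\hat F|\le C\big(\|\xi-\hat\xi\|+1/M\big),$$
with $C$ independent of $M$.

Decompose $\xi$ into a martingale and a drift. By the Burkholder–Davis–Gundy inequality, the oscillation of the martingale over one interval has fourth moment $O(M^{-2})$. Its maximum over all intervals therefore has $L^4$ norm $O(M^{-1/4})$. By (3) with $\theta=\sqrt M/\lambda$, the drift over any interval is at most $M^{-1/2}(\sum_l\Delta(t_l)+O(1))$. Thus
$$\mathsf E\hat F\le\mathsf EF+O(M^{-1/4})\Big(1+\sum_l\mathsf E\Delta(t_l)\Big).$$

For normal increments, the same martingale bound holds and $\|\xi\|$ has bounded exponential moments. Both $F-F(0)$ and $\hat F-F(0)$ are $O(1+\|\xi\|)$. The Cauchy–Schwarz inequality then gives $|\mathcal G(F)-\mathcal G(\hat F)|=O(M^{-1/4})$. Apply (a) to $\hat F$, and let $M\to\infty$ after $L$.

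*(c)* The conditional mean of (6) is $\beta_l^2/2+O(\eta^3)$. For $F'$ it is $\beta_l'\beta_l-\beta_l'^2/2+O(\eta^3)\le\beta_l^2/2+O(\eta^3)$. The conditional mean of (7) is $1+O(\eta^3)$. Sum the first two estimates over $l$, and multiply the third. ∎

## Appendix B: Proof of Theorem 1

Fix $\epsilon\in(0,1)$, $A\ge1$, $n\ge2$ and $T>2$. We condition on the common seed, which makes the networks independent, and average over it at the end of part B.

### A. The Margin Required by One Window

For $v\ge-1/\sqrt r$, put
$$I_r(v)=r^{-1}\big[(1+\sqrt rv)\ln(1+\sqrt rv)-\sqrt rv\big],$$
and put $I_0(v)=v^2/2$. Direct maximization gives $\Phi_r(y,\tau)=\sup_v[vy-\tau I_r(v)]$.

For $\tau\ge0$, let $\Phi_r^A$ be the same supremum restricted to $|v|\le A$. It is nonnegative, jointly convex in $(y,\tau)$, $A$-Lipschitz in $y$, and nonincreasing in $\tau$. It vanishes at $y=0$ and grows linearly in $|y|$. For $\tau>0$, it is continuous in $(r,y,\tau)$ and increases to $\Phi_r$ as $A\to\infty$.

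Fix a window $t$ and put $Y_k=S_k(t)/\lambda$. Let $\mathcal R(t)$ be the supremum of $K^{-1}\sum_k\mathsf E[v_kY_k]$ over functions $v_k=v_k(Y_k)$ with values in the domain of $I_r$ such that
$$|v_k|\le A,\qquad \mathsf Ev_k=0,\qquad K^{-1}\sum_k\mathsf EI_r(v_k)\le1-\epsilon.$$

The value is a concave function of the right sides of the expectation constraints. It is finite near the stated right sides, because small constant functions $v_k$ are feasible there. It therefore has a supergradient, which supplies Lagrange multipliers $\tau(t)\ge0$ and $w_k(t)$. Maximizing the Lagrangian pointwise gives
$$(1-\epsilon)\tau(t)+\frac1K\sum_k\mathsf E\,\Phi_r^A\big(Y_k-w_k(t),\tau(t)\big)\le\mathcal R(t).\tag{8}$$
Moving $w_k(t)$ into $[0,\nu L/\lambda]$ preserves (8). Also $\mathcal R(t)\le A\nu L/\lambda$. So for fixed $L$ the multipliers are bounded, uniformly in $t$ and in the seed.

We next bound $\mathcal R(t)$ by the unused budget. For feasible $v_k$, put $\rho_k=1+\sqrt rv_k$, and tilt the joint law by $\rho=\prod_k\rho_k$. Choose a constant $a>0$ with $(1+a)(1+A\sqrt r)^a\le1+\epsilon$ for all large $L$. Comparing second derivatives shows that, for $0\le x\le1+A\sqrt r$,
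$$x^{1+a}-1-(1+a)(x-1)\le a(1+\epsilon)(x\ln x-x+1).$$
By independence,
$$\mathsf E\rho^{1+a}\le\exp\big(a(1-\epsilon^2)Kr\big)=\delta^{-a(1-\epsilon^2)}.$$

Let $p_t$ be the outage probability of the window. By Hölder's inequality, its tilted outage probability is at most
$$\tilde p_t=\big(p_t\,\delta^{\epsilon^2-1}\big)^{a/(1+a)}.$$
The tilted mean of $\sum_kS_k(t)$ is therefore at most $K\gamma L+K\nu L\tilde p_t$. This mean equals $\sum_k\mathsf ES_k(t)+\sqrt r\lambda\sum_k\mathsf E[v_kY_k]$. Hence
$$\mathcal R(t)\le z\lambda^2\Big[\gamma-\frac1{KL}\sum_k\mathsf ES_k(t)+\nu\tilde p_t\Big].\tag{9}$$

### B. Removing the Dependence on Time

Let $b=\lceil T\lambda^2\rceil$, which is less than $L$ for large $L$. For a starting time $t$, put $t^{(j)}=t+(j-1)L$. Let row $j$ consist of the values $c_k(t^{(j)}+s)-\gamma$ for $1\le s\le b$. Then
$$\frac{S_k(t^{(j)}+s)}{\lambda}=\frac{S_k(t^{(j)})}{\lambda}+\xi_{j+1}(s)-\xi_j(s).\tag{10}$$

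For a *profile* $\omega=(\tau_{j,s},w_{j,s})$, define
$$F_\omega(y)=\sum_{j<n}\ \inf_{x\in\mathbb R}\ \lambda^{-2}\sum_{s\le b}\Phi_r^A\big(x+\xi_{j+1}(s)-\xi_j(s)-w_{j,s},\,\tau_{j,s}\big).$$
This function is Lipschitz in $\xi$, with a constant independent of $\omega$ and $L$. It is also jointly convex in $(y,\omega)$.

Prékopa's theorem [15] states that $-\ln\int e^{-f(y,\omega)}dy$ is convex in $\omega$ whenever $f$ is jointly convex. Applied to $f=F_\omega+|y|^2/2$, it shows that $\mathcal G(F_\omega)$ is convex in $\omega$. For fixed $L$, it is also Lipschitz in $\omega$.

Apply Lemma 4(b) to network $k$ with the profile $(\tau(t^{(j)}+s),w_k(t^{(j)}+s))$. Bound each infimum by taking $x=S_k(t^{(j)})/\lambda$ and using (10). Then average over $k$ and $t$, and use convexity in $\omega$.

The entries of the averaged profile are averages of time shifts of the same bounded sequences. As the horizon grows, they all approach common values $(\bar\tau,\bar w)$, and the infimum over $x$ absorbs $\bar w$. Write $\mathcal G_L(\tau)$ for the value of $\mathcal G$ at the constant profile $(\tau,0)$. With $\langle\cdot\rangle$ now including the average over $k$, we obtain
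$$\frac{\mathcal G_L(\bar\tau)}{nT}\le(1+o(1))\Big[\big\langle\Phi_r^A(Y_k-w_k,\tau)\big\rangle+\lambda^2\langle\Delta\rangle\Big]+o(1).$$
Combining this with (8) and (9) gives
$$(1-\epsilon)\inf_{\tau\ge0}\Big[\tau+\frac{\mathcal G_L(\tau)}{nT}\Big]\le\lambda^2\big(\langle\Delta\rangle-z\langle u\rangle\big)+z\nu\lambda^2\langle\tilde p\rangle+o(1).$$

Now average over the seed. For long horizons the mean of $p_t$ is at most $2\delta$. By Jensen's inequality, the mean of $\tilde p_t$ is at most $(2\delta^{\epsilon^2})^{a/(1+a)}$, which is negligible by (1). Using (4),
$$\lambda^2\mathcal L\ge(1-\epsilon)\inf_{\tau\ge0}\Big[\tau+\frac{\mathcal G_L(\tau)}{nT}\Big]-o(1).\tag{11}$$

### C. Passage to the Chain

Fix $\tau>0$. Realize the normal partial sums as $\xi_j(s)=B_j(s/\lambda^2)$, where the $B_j$ are independent standard Brownian motions. Each infimum may be restricted to $|x|\le2\|\xi\|$. Dominated convergence gives $\mathcal G_L(\tau)\to-\ln Z_T$, where
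$$Z_T=\mathsf E\exp\Big(-\sum_{j<n}\inf_x\int_0^T\Phi^A_{r_0}\big(x+B_{j+1}(s)-B_j(s),\tau\big)\,ds\Big).$$

Let $E_n^A$ be the infimum of (2) for the potential $\Phi_{r_0}^A$. Let $\mathcal P_T$ be the Feynman–Kac semigroup of the gaps $(B_{j+1}-B_j)_{j<n}$ with this potential. It is symmetric on $L^2(\mathbb R^{n-1})$ and has norm $e^{-TE_n^A}$ [18]. Indeed, the center of mass separates in (2) and contributes nothing to the infimum. Also $\mathcal P_11\in L^2$, since the potential grows linearly.

Every $AT$-Lipschitz function $f$ that is bounded below satisfies $e^{-\inf f}\le\frac{AT}2\int e^{-f}$. Therefore
$$Z_T\le(AT/2)^{n-1}\int\mathcal P_T1\le(AT/2)^{n-1}\,\|\mathcal P_11\|_2^2\,e^{-(T-2)E_n^A}.$$
It follows that $\liminf_{T\to\infty}(-T^{-1}\ln Z_T)\ge E_n^A$.

Moreover, $E_n^A$ increases to $E_n$. To see this, note that the ground states in the gap variables are bounded in $H^1$ and have uniformly small tails. A subsequence therefore converges in $L^2$. By lower semicontinuity and monotone convergence, its limit has energy at most $\lim_AE_n^A$.

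Finally, $\mathcal G_L$ is nonnegative and nonincreasing. Values $\tau\ge\Psi(r_0)$ already make the bracket in (11) at least $\Psi(r_0)$. Every other value can be rounded up to one of finitely many positive multiples of $\epsilon$, which raises the bracket by at most $\epsilon$. Letting $L$, $T$, $A$ and $n$ tend to infinity in this order gives
$$\liminf\lambda^2\mathcal L\ge(1-\epsilon)\big(\Psi(r_0)-\epsilon\big).$$
Since $\epsilon$ is arbitrary, the theorem follows. ∎

## Appendix C: Proof of Theorem 2

Fix $\tau>0$ and write $\Phi=\Phi_{r_0}(\cdot,\tau)$.

### A. Pinning the Ends of the Chain

**Lemma 5.** *There is a constant $C_0$, independent of $n$, with the following property. For each $n\ge2$, there exist $|w|\le C_0$ and $H_1,\dots,H_n\ge1$, with $H_1=H_n=1$, such that for every $\epsilon\in(0,1)$ and all large $T$,*
$$\mathsf E\Big[e^{-\int_0^T\sum_{j<n}\Phi(w+B_{j+1}-B_j)\,ds};\ \max_{s\le T}|B_j(s)|<H_j,\ |B_j(T)|<\epsilon\ \ \forall j\Big]\ge e^{-T(E_n+C_0)}.$$

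*Proof:* Take a test function $\psi$ with energy at most $E_n+1$. Choose a smooth $\chi$ supported in $(-1,1)$ with $\sum_{i\in\mathbb Z}\chi(x-i)^2=1$. Consider the pieces $\chi(x_1-i)\chi(x_n-i')\psi$.

Their squared norms sum to one. Their energies sum to at most $E_n+C$, with $C$ absolute, because the cross terms in the gradients cancel. This is the standard IMS localization formula. Some piece therefore has energy at most $E_n+C$ after normalization.

For that piece, put $w=(i'-i)/(n-1)$ and substitute $x_j=i+(j-1)w+\xi_j$. Its support then lies in a box $\prod_j(-H_j,H_j)$ of the stated form. On the support, the mean gap is within $2$ of $w$. Jensen's inequality gives
$$(n-1)\min_{|y-w|\le2}\Phi(y)\le E_n+C=O(n),$$
so $w$ is bounded independently of $n$.

The Dirichlet operator on the box has a simple lowest eigenvalue $E\le E_n+C$, with a positive normalized eigenfunction $\phi$. By the Feynman–Kac formula and the eigenfunction expansion, the expectation in the lemma is asymptotic to $e^{-ET}\phi(0)\int_{(-\epsilon,\epsilon)^n}\phi$. Any sufficiently large $C_0>C$ has the required property. ∎

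### B. The Controller

Fix $n$, then $\epsilon$, then $T\ge1$ as in Lemma 5. Put $H=2\max_jH_j+6$.

Divide time into frames of $L$ slots. Divide every frame in the same way into $\lfloor L/(T\lambda^2)\rfloor$ blocks whose lengths differ by at most one. Each block has length $b=(1+o(1))T\lambda^2$. Collect the frames into consecutive groups of $n$. A *cell* consists of the $n$ blocks that occupy the same position in the frames of one group. These blocks are its rows.

For each cell, let $F=F_1+F_2$, where
$$F_1=\lambda^{-2}\sum_{j<n}\sum_{s\le b}\tilde\Phi\big(w+\xi_{j+1}(s)-\xi_j(s)\big),\qquad F_2=\ln\Big(1+\sum_\ell e^{\eta\lambda(\ell-\epsilon/2)}\Big).$$
Here $\tilde\Phi\ge0$ is smooth, has compact support, and equals $\Phi$ on $[w-H,w+H]$. The index $\ell$ runs over the affine forms $\pm\xi_j(s)-H_j$ and $\pm\xi_j(b)-\epsilon$.

The function $F_1$ is bounded and flat. The function $F_2$ is flat because its derivatives in one coordinate are cumulants of a variable bounded by $\eta$.

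For normal increments, let $f=\mathsf E[F_1e^{-F}]/\mathsf E[e^{-F}]$. Let $\bar f$ be $\lambda^2/(nL)$ times the sum of $f$ over the cells of a group. Set
$$d=\tau+\bar f+\frac{C_1}{n}+2C_2\epsilon,\qquad \gamma_L=\gamma-\frac{d}{z\lambda^2},$$
where $C_1=\max_{|y|\le C_0+8}\Phi(y)$ and $C_2=4\max_{|y-w|\le H}|\Phi'(y)|$.

Each network operates as follows.

1. **Carry.** At the start of a block, let $\varrho$ be the sum of the increments recorded in the block immediately before it in time, clipped to $[-2\epsilon\lambda,2\epsilon\lambda]$. Initially $\varrho=0$.
2. **Price.** In the $l$th slot of a cell, compute $\beta_l$ from (5). Select the price rule with offset $u=\gamma_L-\gamma-\varrho/b+\beta_l$. Let $\hat c$ be the interference of its decision, and record the increment $y_l=\hat c-\gamma_L+\varrho/b$.
3. **Guard.** Carry out the decision unless the sum of $\hat c$ over the last $L$ slots, including this one, exceeds $\gamma_LL+H\lambda$. In that case, idle. The recorded values are not changed.
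4. **Phase.** Start at a private, uniformly random position in $\{L+1,\dots,L+L^4\}$ of this schedule. Generate the earlier history from simulated channel states.

By step 4, the expectation at any actual slot is an average over $L^4$ consecutive positions of the schedule. The estimates below hold uniformly for all such averages, which we again denote by $\langle\cdot\rangle$.

### C. Utility

We have $u=O(\eta)$. By Lemma 2, the increments of every cell meet the hypotheses of Lemma 4(c). If all the forms $\ell$ are nonpositive, then $F_2=o(1)$. Lemma 5 therefore gives
$$\mathcal G(F)\le T(E_n+C_0)+o(1).$$

Call a cell *bad* if some form $\ell$ exceeds $\epsilon$. In that event $e^F\ge e^{\epsilon\lambda^{1/4}/2}$. Since $\mathsf Ee^F$ is bounded, a cell is bad with negligible probability.

Next apply Lemma 4(c) with $F'=F+\theta F_1$, where $|\theta|<1$. It gives
$$\theta\,\mathsf EF_1\ge\mathcal G(F')-\mathcal G(F)-o(1)=\theta f-O(\theta^2)-o(1).$$
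Taking small $\theta$ of both signs shows that $\mathsf EF_1=f+o(1)$. Summing the first identity of Lemma 4(c) over cells and using $F_2\ge0$, we obtain
$$\tfrac12\lambda^2\langle\beta^2\rangle+\bar f\le\frac{E_n+C_0}{n}+o(1).\tag{12}$$

At slot $s$ of a block with row $\xi_j$, the running sum of $\hat c-\gamma_L$ from the start of the schedule equals
$$\lambda\xi_j(s)+\varrho\,(1-s/b)+(\text{total amount removed by clipping so far}).\tag{13}$$
Clipping removes nothing after a block of a cell that is not bad, and $O(b)$ otherwise. Hence $\langle\hat c\rangle=\gamma_L+O(L^{-3})$, and so $-z\lambda^2\langle u\rangle=d+o(1)$.

We also have $\lambda|\varrho|/b\le2\epsilon+o(1)$. Together with (12), this gives $\lambda^2\langle u^2\rangle\le\lambda^2\langle\beta^2\rangle+O(\epsilon)+o(1)$, with a constant independent of $T$.

Part D shows that the guard acts with negligible probability. Lemma 3 and (12) then yield
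$$\lambda^2\mathcal L\le\tau+\frac{E_n+C_0+C_1}{n}+O_n(\epsilon)+o(1).\tag{14}$$

### D. Outage

Let $\hat S(t)$ be the window sum of $\hat c$, and put $\hat Y=(\hat S(t)-\gamma_LL)/\lambda$. By part C, $\langle\hat Y\rangle=O(L^{-2})$.

Let $\mathcal A$ be the event that no cell meeting $[t,t+L]$ is bad. Its complement has negligible probability. Suppose $t$ is slot $s$ of a block in frame $j$ of its group. On $\mathcal A$, (13) gives the following.

- If $j<n$, then $\hat Y$ is within $4\epsilon$ of $\xi_{j+1}(s)-\xi_j(s)$.
- If $j=n$, then $|\hat Y|\le2+6\epsilon\le8$, because $H_1=H_n=1$.

In both cases $|\hat Y|\le H$, so the guard acts with negligible probability. Since $\Phi_r(\cdot,\tau)\to\Phi$ uniformly on compact sets,
$$\big\langle\Phi_r(w+\hat Y,\tau)\mathbf 1_{\mathcal A}\big\rangle\le\bar f+\frac{C_1}{n}+C_2\epsilon+o(1).\tag{15}$$

Put $Y=(S(t)-\gamma_LL)/\lambda$ for the actual interference. Clearly $Y\le\hat Y$. Also $Y\le H$ always, by the guard condition at the last slot of the window in which the guard did not act.

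Take $\theta=\sqrt r/\tau$, and recall that $r\ge1/L$ for large $L$. By the definition of $\Phi_r$,
$$\mathsf Ee^{\theta(w+Y)}\le1+\theta w+\frac r\tau\big\langle\Phi_r(w+\hat Y,\tau)\mathbf 1_{\mathcal A}\big\rangle+o(r).$$
Using $\ln x\le x-1$ and (15), we get $\ln\mathsf Ee^{\theta Y}\le r(d-\tau)/\tau$ for every window and all large $L$.

An outage means that $\sum_kY_k>Kd\sqrt r$. The networks are independent, so Chernoff's inequality bounds its probability by
$$\exp\Big(\frac{Kr(d-\tau)}{\tau}-\frac{Krd}{\tau}\Big)=e^{-Kr}=\delta.$$

The policy is therefore $\delta$-safe. In (14), let $\epsilon\to0$ and $n\to\infty$, and then minimize over $\tau$. A diagonal choice of the parameters completes the proof. ∎

## Appendix D: Proof of Theorem 3

Let $K'=1$ in the local version and $K'=K$ in the broadcast version. In both,
$$X(t)=(1-a)X(t-1)+\mu(t),$$
where $\mu(t)$ is a martingale difference. It is zero when step 2 applies. Otherwise it is the average of $K'$ conditionally independent centered variables, each with range at most $\nu$. Hoeffding's lemma gives
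$$\Pr\{|X(t)|>H\}\le2e^{-2K'aH^2/\nu^2},\qquad \mathsf EX(t)^2\le\frac{\nu^2}{K'a}.\tag{16}$$

By induction, $|X(t)|\le H+\nu$. Our parameters will satisfy $a(H+\nu)\to0$ and $\gamma_L\to\gamma$. The offsets are then $o(1)$, and $c(t)\le\gamma_L+X(t)-X(t-1)$ in every slot. Thus
$$\sum_{s=t+1}^{t+L}c(s)\le\gamma_LL+X(t+L)-X(t).\tag{17}$$

*(a)* Fix $\epsilon>0$, and take
$$a=2\lambda^{-2},\qquad H=\lambda\ln L,\qquad \gamma_L=\gamma-\frac{1+\epsilon}{z\lambda^2}.$$
By (16), step 2 has negligible probability. By Lemma 2, the conditional variance of $\mu$ is at most $1+o(1)$.

The difference $X(t+L)-X(t)$ is a linear combination of the $\mu(s)$. Its coefficients lie in $[-1,1]$, and their squares sum to at most $2/(a(2-a))=(1+o(1))\lambda^2/2$. For $\theta=2\sqrt r/\lambda\to0$, it follows from (17) that
$$\ln\mathsf Ee^{\theta(S_k(t)-\gamma L)}\le(1+o(1))r-2(1+\epsilon)r\le-r.$$
Chernoff's inequality shows that the policy is $\delta$-safe.

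Furthermore, $\frac12\langle u^2\rangle\le(1+o(1))a/4$ and $-z\langle u\rangle=(1+\epsilon)\lambda^{-2}$. Lemma 3 gives $\lambda^2\mathcal L\le\frac32+\epsilon+o(1)$. Let $\epsilon\to0$ slowly.

*(b)* Take
$$a=\Big(\frac{K\ln L}{L^2}\Big)^{1/3},\qquad H=2\nu\Big(\frac{L\ln L}{K^2}\Big)^{1/3},\qquad \gamma_L=\gamma-\frac{2(H+\nu)}{L}.$$
Since $K\le\sqrt L$, we have $H\ge\nu$ for large $L$, and $aH\to0$. By (17), no window is ever in outage. By (16), step 2 has probability at most $2L^{-8}$.

Finally, $\langle u^2\rangle=O(a/K+H^2/L^2)$ and $\langle u\rangle=O(H/L)$. Lemma 3 gives
$$\mathcal L=O\Big(\frac aK+\frac HL\Big)=O\big((\ln L)^{1/3}(KL)^{-2/3}\big).\qquad∎$$
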